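# A short proof of strong convergence for an inertial subgradient extragradient method with non-monotone step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wairojjana, Muangchoo and Pakkaranang showed that an inertial subgradient extragradient method with non-monotone step sizes converges strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. We give a short, self-contained proof for an operator that is pseudomonotone and sequentially weakly continuous on the feasible set and Lipschitz continuous on the whole space. One inequality shows that each step either contracts the distance to that solution or is taken from an approximate solution of almost minimal norm. No preliminary bound on the iterates and no auxiliary convergence lemma for real sequences is needed. The original paper lists the Lipschitz condition on the feasible set but uses it on the whole space. An example shows that the condition on the feasible set alone is insufficient.

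**Keywords:** Variational inequality, subgradient extragradient method, minimum-norm solution, pseudomonotone operator

**2020 MSC:** 47J20, 47J25, 47H05, 65K15

## 1 Introduction

Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal T:\mathcal E\to\mathcal E$. We consider the variational inequality

$$\text{find } x\in\mathcal A \text{ such that } \langle \mathcal Tx,\,z-x\rangle\ge0\quad\text{for all } z\in\mathcal A, \tag{VIP}$$

under the following conditions.

- **(T1)** The solution set $\Phi$ of (VIP) is nonempty.
- **(T2)** For $x,y\in\mathcal A$, if $\langle\mathcal Tx,y-x\rangle\ge0$ then $\langle\mathcal Ty,x-y\rangle\le0$.
- **(T3)** There is $L>0$ with $\|\mathcal Tx-\mathcal Ty\|\le L\|x-y\|$ for all $x\in\mathcal E$ and $y\in\mathcal A$.
- **(T4)** If $x_k\in\mathcal A$ and $x_k\rightharpoonup x$, then $\mathcal Tx_k\rightharpoonup\mathcal Tx$.

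Condition (T3) holds for every operator that is Lipschitz continuous on $\mathcal E$.

The problem goes back to Stampacchia [14]. The extragradient method of Korpelevich [9] and Antipin [1] projects twice onto $\mathcal A$ in each iteration. Censor, Gibali and Reich [6] replaced the second projection by one onto a half-space. Wairojjana, Muangchoo and Pakkaranang [17] combined that method with inertia in the spirit of Polyak [12], a shrinkage towards the origin, and a step size rule of the kind studied in [10, 19]. Their main result [17, Theorem 3.3] is strong convergence to the solution of least norm.

The hypotheses of [17] need one comment. The Lipschitz inequality is listed there for two points of $\mathcal A$. However, it is applied to possibly infeasible points in formula (3.3) of that paper, and Lipschitz continuity on $\mathcal E$ is explicitly invoked for its formula (3.33). Example 4.1 below shows that the theorem is false if the inequality is assumed only on $\mathcal A$. Condition (T3) is implied by the hypothesis that [17] actually uses.

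The proof in [17] first bounds the iterates and then treats two cases with the lemmas of Xu [18] and Maingé [11]. The shortest approach we know for methods of this type merges the cases through a lemma of Saejung and Yotkaew [13]; see Tan and Qin [15] for a closely related algorithm. It still needs that lemma, the initial bound, two separate recursive estimates, and a proof that $u_{n+1}-u_n\to0$ along suitable subsequences. Both proofs identify weak cluster points by the technique of Vuong [16] (see also [4]), which perturbs a test point by vanishing multiples of $\mathcal Tx_k/\|\mathcal Tx_k\|^2$. The perturbed point can leave $\mathcal A$, so this step uses more pseudomonotonicity than (T2) provides.

This leads to the following question.

> *Can strong convergence be read off from a single inequality, using pseudomonotonicity only on the feasible set?*

We show that it can, under (T1)–(T4). The usual estimates discard a negative term in the expansion of the shrinkage step. Keeping it gives inequality (3.6). At the steps that fail to contract, this inequality supplies boundedness, a vanishing residual and the sharp norm bound all at once. The other steps need no analysis. We also replace the sequence of perturbed test points by one fixed point on a segment of $\mathcal A$.

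Several ingredients are borrowed. Lemmas 3.1 and 3.2 are known estimates [6, 10, 17, 19], reproved here in condensed form. Inequalities of the form (3.6) occur in continuous time in the work of Cominetti, Peypouquet and Sorin [7] on Tikhonov regularization, and comparing the norm of a trajectory with that of the least-norm solution is an idea used by Attouch and Czarnecki [2]. Looking back to the last exceptional index is Maingé's device [11]. Lemma 2.1(i) is Minty's lemma for pseudomonotone operators [8]. The proof of Lemma 2.1(ii) adapts the segment argument familiar from Brézis's theory [5].

Section 2 contains the preliminaries, Section 3 the algorithm and its convergence proof, and Section 4 the example.

## 2 Preliminaries

We use basic properties of weak convergence and two elementary facts (see [3]). The metric projection onto a nonempty closed convex set $C$ satisfies

$$\langle x-P_Cx,\;z-P_Cx\rangle\le0\qquad(x\in\mathcal E,\ z\in C), \tag{2.1}$$

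and for $x,y\in\mathcal E$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

**Lemma 2.1.** *Assume (T2) and (T4).*

*(i) $\Phi=\{x\in\mathcal A:\langle\mathcal Tv,x-v\rangle\le0\text{ for all }v\in\mathcal A\}$. In particular, $\Phi$ is closed and convex.*

*(ii) If $y_k\in\mathcal A$, $y_k\rightharpoonup x$ and $\liminf_k\langle\mathcal Ty_k,z-y_k\rangle\ge0$ for every $z\in\mathcal A$, then $x\in\Phi$.*

**Proof.** For any $x\in\mathcal A\setminus\Phi$, choose $z\in\mathcal A$ with $\langle\mathcal Tx,z-x\rangle<0$. By (T4), the point $v=x+t(z-x)\in\mathcal A$ satisfies $\langle\mathcal Tv,z-x\rangle<0$ for some small $t\in(0,1)$. Since $x-v=-t(z-x)$ and $z-v=(1-t)(z-x)$, we get

$$\langle\mathcal Tv,x-v\rangle>0\qquad\text{and}\qquad\langle\mathcal Tx,z-v\rangle<0. \tag{2.3}$$

(i) One inclusion follows from (T2), and the other from the first inequality in (2.3).

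(ii) We have $x\in\mathcal A$ because $\mathcal A$ is weakly closed. If $x\notin\Phi$, take $z,v$ as in (2.3). For large $k$ we have $\langle\mathcal Tv,y_k-v\rangle>0$, so $\langle\mathcal Ty_k,v-y_k\rangle\le0$ by (T2). Then (T4) gives

$$\langle\mathcal Ty_k,z-y_k\rangle\le\langle\mathcal Ty_k,z-v\rangle\longrightarrow\langle\mathcal Tx,z-v\rangle<0,$$

contrary to the hypothesis. $\square$

## 3 Main Results

The following is Algorithm 1 of [17], with $w_n$ in place of $\Im_n$. The step size in Steps 2 and 3 is printed there without an index; it is $\zeta_n$, as in [17, Lemma 3.2]. We omit the stopping test $w_n=y_n$, so our analysis covers in particular every run that does not terminate.

---

**Algorithm 1**

**Step 0.** Choose $u_{-1},u_0\in\mathcal A$, $\alpha>0$, $\mu\in(0,1)$ and $\zeta_0>0$. Choose sequences $\varphi_n\ge0$, $\delta_n\in(0,1)$ and $\epsilon_n>0$ with

$$\sum_n\varphi_n<\infty,\qquad\delta_n\to0,\qquad\sum_n\delta_n=\infty,\qquad\epsilon_n/\delta_n\to0.$$

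Then perform the following steps for $n=0,1,2,\dots$

**Step 1.** Take $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put

$$w_n=(1-\delta_n)\big[u_n+\alpha_n(u_n-u_{n-1})\big].$$

**Step 2.** Put $y_n=P_{\mathcal A}(w_n-\zeta_n\mathcal Tw_n)$.

**Step 3.** Put $u_{n+1}=P_{\mathcal E_n}(w_n-\zeta_n\mathcal Ty_n)$, where

$$\mathcal E_n=\{z\in\mathcal E:\langle w_n-\zeta_n\mathcal Tw_n-y_n,\,z-y_n\rangle\le0\}.$$

**Step 4.** With $R_n=\|w_n-y_n\|^2+\|u_{n+1}-y_n\|^2$ and $D_n=2\langle\mathcal Tw_n-\mathcal Ty_n,\,u_{n+1}-y_n\rangle$, put

$$\zeta_{n+1}=\begin{cases}\min\{\zeta_n+\varphi_n,\ \mu R_n/D_n\}&\text{if }D_n>0,\\ \zeta_n+\varphi_n&\text{otherwise.}\end{cases}\tag{3.1}$$

---

By (2.1), $\mathcal A\subset\mathcal E_n$ for every $n$.

**Lemma 3.1.** *Under (T3), the sequence $\{\zeta_n\}$ has a finite positive limit.*

**Proof.** By (T3), $D_n\le2L\|w_n-y_n\|\,\|u_{n+1}-y_n\|\le LR_n$. Induction in (3.1) therefore gives $\zeta_n\ge\min\{\zeta_0,\mu/L\}$. The sequence $\zeta_n+\sum_{k\ge n}\varphi_k$ is positive and nonincreasing, so it converges, and hence so does $\zeta_n$. $\square$

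**Lemma 3.2.** *Assume (T1)–(T3), let $p\in\Phi$, and put $c=(1-\mu)/2$. There is $N$ such that*

$$\|u_{n+1}-p\|^2+c\|w_n-y_n\|^2\le\|w_n-p\|^2\qquad(n\ge N).\tag{3.2}$$

**Proof.** Using in turn (2.1) with $p\in\mathcal E_n$, the inclusion $u_{n+1}\in\mathcal E_n$, and (T2), we have

$$\begin{aligned}
\langle w_n-\zeta_n\mathcal Ty_n-u_{n+1},\,p-u_{n+1}\rangle&\le0,\\
\langle w_n-\zeta_n\mathcal Tw_n-y_n,\,u_{n+1}-y_n\rangle&\le0,\\
\zeta_n\langle\mathcal Ty_n,\,p-y_n\rangle&\le0.
\end{aligned}$$

Adding these and multiplying by two gives

$$2\langle w_n-u_{n+1},p-u_{n+1}\rangle+2\langle w_n-y_n,u_{n+1}-y_n\rangle\le\zeta_nD_n.\tag{3.3}$$

By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the left side equals $\|u_{n+1}-p\|^2-\|w_n-p\|^2+R_n$. By (3.1), the right side is at most $\mu(\zeta_n/\zeta_{n+1})R_n$. Lemma 3.1 gives $\mu\zeta_n/\zeta_{n+1}\to\mu<1-c$, and (3.2) follows. $\square$

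**Theorem 3.3.** *Under (T1)–(T4), the sequence $\{u_n\}$ generated by Algorithm 1 converges strongly to $P_\Phi(0)$.*

**Proof.** The point $p=P_\Phi(0)$ is well defined by (T1) and Lemma 2.1(i). Put $a_n=\|u_n-p\|^2$. Step 1 can be written as

$$w_n=(1-\delta_n)u_n+\delta_ne_n,\qquad\text{where } e_n=\frac{(1-\delta_n)\alpha_n}{\delta_n}(u_n-u_{n-1}),\tag{3.4}$$

and $\|e_n\|\le\epsilon_n/\delta_n\to0$. By (2.2),

$$\|w_n-p\|^2=(1-\delta_n)a_n+\delta_n\|p-e_n\|^2-\delta_n(1-\delta_n)\|u_n-e_n\|^2.\tag{3.5}$$

Since $w_n-e_n=(1-\delta_n)(u_n-e_n)$, we have $\|w_n-e_n\|^2\le(1-\delta_n)\|u_n-e_n\|^2$. Combining this with (3.2) and (3.5) gives, for $n\ge N$,

$$a_{n+1}+c\|w_n-y_n\|^2\le(1-\delta_n)a_n+\delta_n\big(\|p-e_n\|^2-\|w_n-e_n\|^2\big).\tag{3.6}$$

Consider the steps that fail to contract:

$$J=\{n\ge N:\ a_{n+1}>(1-\delta_n)a_n\}.$$

If $J$ is finite, then $a_n\to0$ because $\sum_n\delta_n=\infty$. So suppose $J$ is infinite. For $n\in J$, inequality (3.6) yields

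$$\|w_n-e_n\|^2+\frac{c}{\delta_n}\|w_n-y_n\|^2\le\|p-e_n\|^2.$$

Since $e_n\to0$ and $\delta_n\to0$, it follows that

$$\limsup\|w_n\|\le\|p\|\quad\text{and}\quad\|w_n-y_n\|\to0\qquad\text{along }J.\tag{3.7}$$

Let $x$ be a weak cluster point of the bounded sequence $\{w_n\}_{n\in J}$. Along the corresponding subsequence, $y_n\rightharpoonup x$. For each $z\in\mathcal A$, (2.1), (T3) and Lemma 3.1 give, along the same subsequence,

$$\langle\mathcal Ty_n,z-y_n\rangle\ge-\big(\zeta_n^{-1}+L\big)\|w_n-y_n\|\,\|z-y_n\|\longrightarrow0.$$

Thus $x\in\Phi$ by Lemma 2.1(ii). Also $\|x\|\le\|p\|$ by (3.7), so $x=p$. Hence $w_n\rightharpoonup p$ along $J$, and (3.2) and (3.7) give

$$a_{n+1}\le\|w_n-p\|^2=\|w_n\|^2-2\langle w_n,p\rangle+\|p\|^2\longrightarrow0\qquad\text{along }J.$$

Finally, for $n\ge\min J$, let $m(n)$ be the largest element of $J$ not exceeding $n$. Then $m(n)\to\infty$. Steps outside $J$ with index at least $N$ do not increase $a_n$, so $a_{n+1}\le a_{m(n)+1}\to0$. $\square$

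## 4 Illustration

This section is not needed for the proof. It shows that (T3) cannot be replaced by Lipschitz continuity on $\mathcal A$, even when $\mathcal T$ is sequentially weakly continuous on all of $\mathcal E$.

**Example 4.1.** Let $\mathcal E=\mathbb R\times\mathbb R\times\ell^2$ and $\mathcal A=[0,1]\times\{1\}\times\ell^2$. Let $\{b_n\}_{n\ge0}$ be an orthonormal basis of $\ell^2$, and put $\delta_n=1/(n+2)$. Define $\gamma:\mathbb R\to\ell^2$ by $\gamma(1-\delta_n)=b_n$, with affine interpolation between consecutive nodes, $\gamma=b_0$ on $(-\infty,\frac12]$, and $\gamma=0$ on $[1,\infty)$. Since $b_n\rightharpoonup0$, the curve $\gamma$ is weakly continuous. Hence

$$\mathcal T(s,t,\xi)=(-1,\,0,\,\gamma(t))$$

is sequentially weakly continuous on $\mathcal E$. On $\mathcal A$ it is constant, so it is monotone and Lipschitz continuous there. The solution set is $\Phi=\{1\}\times\{1\}\times\ell^2$.

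Run Algorithm 1 with $u_{-1}=u_0=(0,1,0)$, $\alpha_n=\varphi_n=0$, $\mu=\frac1{14}$, $\zeta_0=\frac14$, and any admissible $\alpha$ and $\epsilon_n$. We claim that for all $n\ge0$,

$$u_n=(s_n,1,0),\qquad0\le s_n\le\tfrac12,\qquad0<\zeta_n\le\tfrac12\delta_n.$$

This holds for $n=0$. Assume it for $n$, and put $s_{n+1}=(1-\delta_n)s_n+\zeta_n\in[0,\frac12]$. Direct computation gives

$$w_n=\big((1-\delta_n)s_n,\,1-\delta_n,\,0\big),\qquad y_n=(s_{n+1},\,1,\,-\zeta_nb_n),$$

$$\mathcal E_n=\{(s,t,\xi):t\ge1\},\qquad u_{n+1}=(s_{n+1},\,1,\,0).$$

Therefore $R_n=\delta_n^2+3\zeta_n^2$ and $D_n=2\zeta_n$, so

$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\delta_n^2+3\zeta_n^2}{28\,\zeta_n}\Big\}.$$

If $\zeta_n>\delta_n/4$, the fraction is at most $(7\delta_n^2/4)/(7\delta_n)=\delta_n/4$. So in either case $0<\zeta_{n+1}\le\delta_n/4\le\delta_{n+1}/2$, which proves the claim.

The stopping test $w_n=y_n$ is never met, and every $u_n$ lies at distance at least $\frac12$ from $\Phi$.
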